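\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cE}{\mathcal E}
\newcommand{\cR}{\mathcal R}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cF}{\mathcal F}
\newcommand{\cS}{\mathcal S}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title[Landmark Bridges without Uniform Surjectivity]{Guided Landmark Bridges without Uniform Surjectivity: A Sharp Threshold for Gaussian Noise Arrays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{60J60, 60H10, 65C30}

\begin{abstract}
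We study the guided bridge sampler of Arnaudon, Holm and Sommer for $N$ landmarks in $\R^d$ with Eulerian noise. Its original justification requires the position noise to be uniformly surjective, which cannot hold for $N\ge2$. It also assumes a regular transition density and leaves open the limit of the correction factor at the terminal time.
For a class of smooth landmark kernels containing the Gaussian, and noise fields that are bounded with all their derivatives, we require surjectivity only at the initial and the target configuration.
We prove that the correction factor converges in $L^1$, and that the weighted sampler reproduces precisely those bridges that avoid the set where the noise loses rank.
For analytic, bracket generating noise and $d\ge2$, the sampler is exact if and only if this set contains no hypersurface.
For Gaussian noise fields acting in all directions at $M$ non-collinear centres, with $d,N\ge2$, the sampler is exact for all admissible data when $M\ge N+1$, and for none when $M=N$.
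\end{abstract}

\maketitle

\section{Introduction}

In this work, we determine when the bridge sampler introduced for stochastic shape analysis in \cite{AHS19} has the correct law. The model describes $N$ landmarks $q_i\in\R^d$ with momenta $p_i$, transported by $J$ noise fields $\sigma_l$,
\begin{align}
\begin{split}
dq_i&=\frac{\partial h}{\partial p_i}\,dt+\sum_{l=1}^J\sigma_l(q_i)\circ dW^l_t\,,\\
dp_i&=-\frac{\partial h}{\partial q_i}\,dt-\sum_{l=1}^J D\sigma_l(q_i)^Tp_i\circ dW^l_t\,,
\end{split}
\label{model}
\end{align}
where $h(q,p)=\frac12\sum_{i,j}(p_i\cdot p_j)K(q_i-q_j)$. Likelihood inference from an observed shape $v$ calls for samples of this process conditioned on $q_T=v$. The sampler of \cite{AHS19} pulls the landmarks towards $v$ through the pseudo-inverse of the $dN\times J$ matrix $\Sigma_q(q)=(\sigma_l(q_i))_{i,l}$, and weights each path by a correction factor $\varphi_t$.

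The main theorem of that paper, \cite[Theorem 3.4]{AHS19}, expresses conditional expectations and the density of $q_T$ as limits of weighted expectations as $t\to T$. Whether one may set $t=T$ is left open there. The theorem assumes a regular transition density in phase space, a bounded diffusion matrix, and that $\Sigma_q$ is everywhere surjective with bounded pseudo-inverse. These conditions exclude the examples of interest. There is no phase space density when the initial momentum vanishes. The momentum noise is linear in $p$, so it is bounded only for constant fields. For $N\ge2$, the smallest singular value of $\Sigma_q$ tends to zero when two landmarks approach each other.

Moreover, $\Sigma_q$ can lose rank at configurations of well separated landmarks. For a planar $4\times4$ array of Gaussian fields, this happens whenever five landmarks lie on a horizontal line. We call the set $\cZ$ of such configurations the \emph{rank-drop set}. The guiding term and the correction factor are singular on $\cZ$, and we will see that the size of $\cZ$ decides whether the sampler is right.

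We work with a smooth kernel and smooth bounded noise fields, as specified in Assumption~\ref{ass}, and we suppose that $q_0$ and $v$ lie outside $\cZ$. We obtain three results.
\begin{enumerate}
\item The correction factor converges in $L^1$ at time $T$, and the weighted sampler gives the bridge law restricted to the paths that avoid $\cZ$ (Theorem~\ref{thm:bridge}). No density is assumed and the drift need not be truncated.
\item If the noise is bracket generating and $\cZ$ has codimension at least two, the sampler is exact. For analytic, bracket generating noise and $d\ge2$, the condition on the codimension is also necessary (Theorem~\ref{thm:thin}).
\item For $d,N\ge2$ and an array of Gaussian fields with $M$ non-collinear centres, the sampler is exact if and only if $M\ge N+1$ (Theorem~\ref{thm:gauss}). For $M=N$ it is defined for almost all end configurations, but it is always biased.
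\end{enumerate}
The $4\times4$ array thus gives exact bridges for up to $15$ landmarks, and never for $16$.

Guided bridges have been studied by many authors. The construction used here goes back to Delyon and Hu \cite{DH06} and, for partial observations, to Marchand \cite{Mar11}. For state dependent noise, both reach the terminal time by means of uniform ellipticity and Aronson's estimates. Guiding terms built from linear auxiliary processes were developed in \cite{SMZ17,BMS20} and applied to landmarks in \cite{AMSS22}. The closest later result is that of Corstanje, van der Meulen and Schauer \cite[Theorem 3.3]{CMS23}. They prove a terminal-time identity restricted to a suitable event, assuming a transition density with certain convergence and boundedness properties, and use their framework to justify the sampler of \cite{AMSS22}. Our identity \eqref{main} has the same form. Their paper lists absolute continuity for the sampler of \cite{AHS19} as unproved. We know of no earlier treatment of the rank-drop set or of the resulting threshold.

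Submanifolds of codimension two are known to be unattainable when the noise has rank at least two in the normal directions \cite{Fri74,Ram88}. That criterion is not enough here, since the noise degenerates on $\cZ$ itself. We complement it by a covering argument for normal rank zero or one. The other ideas that we borrow are credited where they are used.

\subsection*{Plan of this work}
In section~\ref{sec:dyn} we prove global existence and moment bounds for \eqref{model}. In section~\ref{sec:bridges} we describe the guided process and state the two general theorems. The threshold for Gaussian fields is derived in section~\ref{sec:gauss}, and section~\ref{sec:disc} discusses the limits of the results. The general theorems are proved in Appendices~\ref{app:bridge} and~\ref{app:hit}.

\section{Stochastic Landmark Dynamics}\label{sec:dyn}

In this section, we fix the notation and prove the a priori bounds that will replace boundedness of the coefficients. The letter $c$ denotes a positive constant whose value may change.

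\subsection{The Model}
Set $n=dN$. Let $\cQ\subset\R^n$ be the open set of configurations of distinct landmarks, which is connected when $d\ge2$, and let $\cE=\cQ\times\R^n$. The following assumption is in force throughout. It holds for Gaussian $K$ and Gaussian $\sigma_l$.

\begin{assumption}\label{ass}
The fields $\sigma_l$ are smooth, and bounded together with all their derivatives. The kernel is $K(x)=\int e^{ix\cdot\xi}\hat K(\xi)\,d\xi$, where $\hat K\ge0$ is even and continuous, $\hat K(0)>0$, and $\int|\xi|^j\hat K(\xi)\,d\xi<\infty$ for all $j\ge0$.
\end{assumption}

With $X=(q,p)$ and $X_0=x_0=(q_0,p_0)$, we write \eqref{model} in Stratonovich and It\^o form as
\[
dX=V_0(X)\,dt+\sum_lV_l(X)\circ dW^l=b(X)\,dt+\Sigma(X)\,dW\,.
\]
The position parts of $b$ and $\Sigma$ are $b_q$ and $\Sigma_q$. We put
\[
a=\Sigma_q\Sigma_q^T\,,\qquad \cZ=\{q\in\cQ:\det a(q)=0\}\,,\qquad \cR=\cQ\setminus\cZ\,.
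\]
On $\cR$ we have the inverse $A=a^{-1}$ and the pseudo-inverse $\Sigma_q^\dagger=\Sigma_q^TA$. The noise is \emph{bracket generating} at $q\in\cQ$ if the vectors $(f(q_1),\dots,f(q_N))$ span $\R^n$ as $f$ ranges over the Lie algebra generated by $\sigma_1,\dots,\sigma_J$.

\subsection{Global Existence}
The drift is quadratic in $p$, and $h$ does not control $|p|$ near collisions, so global existence needs an argument. We estimate the Hamiltonian, as was done for additive noise in \cite{Via13}. For the corresponding question for Riemannian Brownian motion of landmarks, see \cite{HS26}.

\begin{proposition}\label{prop:global}
For every $x_0\in\cE$, the solution of \eqref{model} stays in $\cE$ for all time, and $\E\sup_{t\le T}h(X_t)^j<\infty$ for all $j\ge1$ and $T>0$. Moreover, $|b_q|\le c(1+\sqrt h)$ on $\cE$, and $|p|\le c\sqrt h$ when $q$ ranges over a compact subset of $\cQ$.
\end{proposition}

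\begin{proof}
For a vector field $f$, let $m(f)=\sum_ip_i\cdot f(q_i)$, and let $\hat m(\xi)=\sum_jp_je^{i\xi\cdot q_j}$. Then $2h=\int|\hat m|^2\hat K\,d\xi$. Lemma~\ref{lem:interp} below gives
\begin{equation}
|m(f)|\le c\,\|f\|_{C_b^{N-1}}\sqrt h\qquad\text{uniformly on }\cE\,.
\label{dual}
\end{equation}
Taking bump functions for $f$ proves the bound on $|p|$.

Differentiating along the noise gives $V_l\,m(f)=m(Df\,\sigma_l-D\sigma_l\,f)$ for $l\ge1$. We apply this once and twice to the Fourier modes. By \eqref{dual},
\[
|V_l\hat m(\xi)|+|V_l^2\hat m(\xi)|\le c(1+|\xi|)^{N+1}\sqrt h\,,
\]
and hence $|V_lh|+|V_l^2h|\le ch$. Since $V_0h=0$, the It\^o coefficients of $h(X_t)$ are bounded by $ch(X_t)$. The Burkholder--Davis--Gundy (BDG) and Gronwall inequalities give all moments of $\sup h(X_t)$, taken up to the minimum of $T$ and the lifetime in $\cE$.

The velocity $u(x)=\sum_jK(x-q_j)p_j$ satisfies $\|u\|_{C^1_b}\le c\sqrt h$, by the Cauchy--Schwarz inequality in Fourier space. The components of $V_0$ are $u(q_i)$ and $-Du(q_i)^Tp_i$. This proves the bound on $b_q$. It also shows that $q_i$, $\log(1+|p_i|^2)$ and $\log|q_i-q_j|$ have bounded diffusion coefficients and drifts bounded by $c(1+\sqrt h)$. These quantities therefore stay bounded on bounded time intervals, and the lifetime is infinite.
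\end{proof}

\begin{lemma}\label{lem:interp}
Inequality \eqref{dual} holds with a constant depending only on $K$, $d$ and $N$.
\end{lemma}

\begin{proof}
Choose $\epsilon>0$ such that $\hat K$ is bounded below by a positive constant on $\{|\xi|\le N\epsilon\}$. We claim that, for any $j$ points and any scalar $f\in C_b^{j-1}$, there is a function $\tilde f$ which agrees with $f$ at these points, has spectrum in $\{|\xi|\le j\epsilon\}$, and satisfies $\|\tilde f\|_{L^2}\le c_j\|f\|_{C_b^{j-1}}$.

Let $\chi$ be the Fourier transform of a smooth even probability density supported in $\{|\xi|\le\epsilon\}$. By translation, let the last point be $0$. For $j=1$, take $\tilde f=f(0)\chi$. For $j>1$, put $w_0=1-\chi$ and $w_\alpha(x)=\sin(\epsilon x^\alpha)$ for $1\le\alpha\le d$. We can write
\[
f-f(0)\chi=\sum_{\alpha=0}^dw_\alpha f_\alpha\,,\qquad \|f_\alpha\|_{C_b^{j-2}}\le c\|f\|_{C_b^{j-1}}\,.
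\]
Indeed, we split the left side with a fixed cut-off. We use Hadamard's lemma near $0$, and away from $0$ we divide by $w_0$, which is bounded below there. Let $\tilde f_\alpha$ interpolate $f_\alpha$ at the other $j-1$ points. Then $\tilde f=f(0)\chi+\sum_\alpha w_\alpha\tilde f_\alpha$ proves the claim.

Applying the claim to each component of a vector field $f$, we obtain
\[
|m(f)|=|m(\tilde f)|\le c\|\tilde f\|_{L^2}\Big(\int_{|\xi|\le N\epsilon}|\hat m|^2d\xi\Big)^{1/2}\le c\|f\|_{C_b^{N-1}}\sqrt h\,.\qedhere
\]
\end{proof}

\section{Diffusion Bridges}\label{sec:bridges}

We now describe the sampler and identify the law that it produces. We call the data $(x_0,v)$ \emph{admissible} if $q_0,v\in\cR$. The momentum $p_0$ and the time $T>0$ are arbitrary.

\subsection{The Guided Process}
Fix a Borel map $\beta:[0,T)\times\cE\to\R^n$, not depending on $v$, which is bounded on $[0,T)\times C$ for each compact $C\subset\cE$. For admissible data, the guided process $\hat X=(\hat q,\hat p)$ starts at $x_0$ and solves
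\begin{equation}
d\hat X=(b+\Sigma g)\,dt+\Sigma\,dW\,,\qquad
g(t,q,p)=\Sigma_q^\dagger\Big(\beta-b_q-\frac{q-v}{T-t}\Big)\,.
\label{guided}
\end{equation}
The drift of $\hat q$ is therefore $\beta-(\hat q-v)/(T-t)$. The scheme of \cite[Theorem 3.4]{AHS19}, with truncated drift $\tilde b_q$ and endpoint predictor $\phi_{t,T}$, is the case
\[
\beta=\tilde b_q-\frac{\phi_{t,T}(q,p)-q}{T-t}\,.
\]
The untruncated drift and the untruncated geodesic predictor are allowed as well.

Let $U_j$ be an exhaustion of $\cR\times\R^n$ by relatively compact open sets containing $x_0$. Let $\zeta_j$ be the minimum of $T$ and the exit time of $\hat X$ from $U_j$, and let $\zeta=\lim_j\zeta_j$. Our results hold for any weak solution on $[0,\zeta)$. For locally Lipschitz $\beta$ there is a unique strong one. The \emph{survival event} is $\cS=\bigcup_j\{\zeta_j=T\}$.

For $q\in\cR$ and $t<T$, put
\[
\psi_t(q)=\frac{\sqrt{\det A(v)}}{(2\pi(T-t))^{n/2}}\exp\Big(-\frac{(q-v)^TA(q)(q-v)}{2(T-t)}\Big)\,.
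\]
The correction factor is $\varphi_t=0$ for $\zeta\le t<T$, and for $t<\zeta$ it is
\begin{equation}
\varphi_t=\frac{\psi_t(\hat q_t)}{\psi_0(q_0)}\exp\Big(-\int_0^tg\cdot dW-\frac12\int_0^t|g|^2ds\Big)\,.
\label{phi}
\end{equation}
Write $y=\hat q-v$ and apply It\^o's formula to $y^TAy/(T-t)$. As in \cite{DH06,Mar11}, the most singular terms cancel, and we are left with
\begin{align}
\begin{split}
\log\varphi_t={}&-\int_0^t\frac{y^TAb_q}{T-s}\,ds-\int_0^t\frac{y^T(dA)y+\sum_{i,j}d[A_{ij},y_iy_j]}{2(T-s)}\\
&+\int_0^t\Sigma_q^\dagger(b_q-\beta)\cdot dW-\frac12\int_0^t|\Sigma_q^\dagger(b_q-\beta)|^2ds\,.
\end{split}
\label{logphi}
\end{align}
The expressions printed in \cite{AHS19} differ from these in the normalising constant and in some terms of $\log\varphi$. We use the versions given by Girsanov's theorem.

For a path in $\cE$, let $\tau$ be the first time at which $q$ is in $\cZ$, with $\tau=\infty$ if there is none.

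\begin{theorem}\label{thm:bridge}
Let Assumption~\ref{ass} hold and let $x_0\in\cE$.
\begin{enumerate}[(i)]
\item There is a unique weakly continuous family $(\mu_v)_{v\in\cR}$ of finite measures on $C([0,T],\cE)$ such that
\[
\PP(X\in d\omega,\ q_T\in dv)=\mu_v(d\omega)\,dv\qquad\text{for }v\in\cR\,.
\]
Each $\mu_v$ is carried by $\{q_T=v\}$, and its restriction to any time interval $[0,s]$ with $s<T$ is absolutely continuous with respect to the law of $X$. Its mass $\rho(v)$ is a continuous density for $q_T$ on $\cR$.
\item Let $(x_0,v)$ be admissible. Almost surely on $\cS$, the process $\hat X_t$ has a limit as $t\uparrow T$, with $\hat q_T=v$, and $\varphi_t$ has a limit $\varphi_T\in(0,\infty)$. Put $\varphi_T=0$ off $\cS$. Then $\varphi_t\to\varphi_T$ in $L^1$, and for every measurable $f\ge0$,
\begin{equation}
\psi_0(q_0)\,\E[f(\hat X)\varphi_T]=\int_{\{\tau>T\}}f\,d\mu_v\,.
\label{main}
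\end{equation}
\item Let $q_0\in\cR$. For almost every $v\in\cR$, the remaining part $1_{\{\tau<T\}}\mu_v$ is singular with respect to the law of $\hat X$, in whatever way $\hat X$ is continued after $\zeta$.
\end{enumerate}
\end{theorem}

The proof is given in Appendix~\ref{app:bridge}. When $\rho(v)>0$, the bridge law is $\mu_v/\rho(v)$. We call the sampler \emph{exact} for the data $(x_0,v)$ if $\mu_v(\tau<T)=0$. In that case, \eqref{main} gives the two conclusions of \cite[Theorem 3.4]{AHS19} at the terminal time itself,
\begin{equation}
\rho(v)=\psi_0(q_0)\,\E[\varphi_T]\,,\qquad
\E[f(X)\,|\,q_T=v]=\frac{\E[f(\hat X)\varphi_T]}{\E[\varphi_T]}\,,
\label{exact}
\end{equation}
the second provided that $\rho(v)>0$. If the sampler is not exact, both formulas fail. The first then underestimates the likelihood, with relative error equal to the probability that the bridge meets $\cZ$. By (iii), for almost every target, no continuation and reweighting of the guided paths can recover the missing part of the bridge law.

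\begin{remark}[Runs of weight zero]
Killing cannot be avoided, even when $\cZ$ is empty. Take $d=N=J=1$, $K(0)=1$, $\sigma>0$ and $\beta=0$. Along \eqref{guided}, the quantity $P=p\,\sigma(q)$ solves $\dot P=P^2\sigma'(q)/\sigma(q)^2$. The autonomous diffusion $\hat q$ stays near $q_0$ until time $T/2$ with positive probability. If $\sigma'(q_0)>0$ and $p_0$ is large, then $\hat p$ explodes on this event. The bridge law is then absolutely continuous with respect to the guided law, but not equivalent to it.
\end{remark}

\subsection{The Rank-Drop Set}
It remains to decide whether the bridge meets $\cZ$. We call $\cZ$ \emph{thin} if it is contained in a countable union of smooth submanifolds of codimension at least two. We call it \emph{separating} if $O\setminus\cZ$ is disconnected for some connected open set $O\subset\cQ$.

\begin{theorem}\label{thm:thin}
Let Assumption~\ref{ass} hold.
\begin{enumerate}[(i)]
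\item If $\cZ$ is thin, the sampler is exact for Lebesgue almost every $x_0$ and every $v\in\cR$. If, in addition, the noise is bracket generating at every point of $\cZ$, the sampler is exact for all admissible data.
\item Let $d\ge2$ and let the noise be bracket generating on $\cQ$. Then $\rho>0$ on $\cR$. If $\cZ$ is separating, the sampler is exact for no admissible data.
\item Let $d\ge2$, let the noise be real analytic and bracket generating on $\cQ$, and let $\cR\ne\emptyset$. If $\cZ$ contains no hypersurface, the sampler is exact for all admissible data. Otherwise it is exact for none.
\end{enumerate}
\end{theorem}

The proof is given in Appendix~\ref{app:hit}. There and in the next section, we use \L ojasiewicz's theorem that a real analytic set is a locally finite union of connected analytic submanifolds, see \cite{BM88}. The dimension of the set is the largest dimension of these pieces. A proper analytic subset of a connected analytic manifold has smaller dimension than the manifold.

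\section{Gaussian Noise Fields}\label{sec:gauss}

In this section, we apply the general theory to the fields
\begin{equation}
\sigma_l(x)=\lambda_l\,e^{-|x-\delta_l|^2/(2r^2)}\,,\qquad \lambda_l,\delta_l\in\R^d\,,
\label{gauss}
\end{equation}
with a common length scale $r>0$. They form an \emph{array with $M$ centres} if there are $M$ distinct centres, each carrying $d$ fields whose amplitudes are a basis of $\R^d$. In that case $J=dM$.

\begin{theorem}\label{thm:gauss}
Let $K$ satisfy Assumption~\ref{ass}.
\begin{enumerate}[(i)]
\item Let $d,N\ge2$, and consider an array with $M$ centres that do not all lie on a line. If $M<N$, there are no admissible data. If $M\ge N$, then $\cR$ has full measure and $\rho>0$ on $\cR$. The formulas \eqref{exact} hold for all admissible data if $M\ge N+1$, and for none if $M=N$.
\item Let $d,N\ge1$ and $J\ge dN+1$. For almost every choice of $(\lambda_l,\delta_l)_{l\le J}$ in \eqref{gauss}, the set $\cZ$ is thin. The sampler is then exact for almost every $x_0$ and every $v\in\cR$.
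\item Let $d\ge3$ be odd, $N\ge2$ and $J=dN$. For any fields satisfying Assumption~\ref{ass} with $\cR\neq\emptyset$, there is a non-empty open set of initial data, for each of which the sampler is not exact on a non-empty open set of targets.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Denote the centres by $\delta_1,\dots,\delta_M$ and the scalar Gaussians by $k_1,\dots,k_M$, and let $\mathbf k=(k_1,\dots,k_M):\R^d\to\R^M$. Then $q\in\cZ$ if and only if $\mathbf k(q_1),\dots,\mathbf k(q_N)$ are linearly dependent. This settles the case $M<N$. The components of $\mathbf k$ are analytic and linearly independent, so
\begin{equation}
\mathbf k(O)\ \text{spans }\R^M\text{ for every non-empty open }O\subset\R^d\,.
\label{span}
\end{equation}
Hence $\cZ$ is a proper analytic subset of $\cQ$ when $M\ge N$. There are at least three centres, so the noise is bracket generating by Lemma~\ref{lem:bracket}. Theorem~\ref{thm:thin}(ii) gives $\rho>0$.

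If $M\ge N+1$, then $\cZ$ contains no hypersurface by Lemma~\ref{lem:nohyp}, and Theorem~\ref{thm:thin}(iii) applies. If $M=N$, we use Mairhuber's observation \cite{Mai56} that $\det(\mathbf k(q_1),\dots,\mathbf k(q_N))$ changes sign when two landmarks are exchanged. Thus $\cQ\setminus\cZ$ is disconnected, and Theorem~\ref{thm:thin}(ii) applies.

(ii) Let $\cZ_J^m\subset\cQ$ be the analytic set where the first $J$ columns of $\Sigma_q$ have rank at most $m$. We show by induction on $J$ that, for almost all parameters,
\[
\dim\cZ_J^m\le n-J+m\qquad\text{for }0\le m<n\,,
\]
where a negative dimension means that the set is empty. This is a Borel condition on the parameters. Indeed, it says that the compact parts of $\cZ_J^m$ are empty or have zero Hausdorff content of the next dimension, and both properties are Borel by upper semicontinuity.

The case $J=0$ is trivial. Fix good parameters for $J$ fields, and let $S$ be one of the countably many connected analytic pieces of $\cZ_J^m$. If the rank is less than $m$ throughout $S$, then $\dim S\le n-J+m-1$ by induction. Otherwise, pick $q\in S$ where the rank is $m$. The possible new columns $(\lambda e^{-|q_i-\delta|^2/(2r^2)})_i$ depend analytically on $(\lambda,\delta)$. They span $\R^n$, since Gaussians with distinct centres $q_i$ are linearly independent. So for almost every $(\lambda,\delta)$ the rank at $q$ rises to $m+1$, and $S\cap\cZ^m_{J+1}$ is a proper analytic subset of $S$. As $\cZ_{J+1}^m\subset\cZ_J^m$, Fubini's theorem completes the induction. Taking $m=n-1$ gives $\dim\cZ\le n-2$, and Theorem~\ref{thm:thin}(i) applies.

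(iii) Exchanging two landmarks multiplies $\det\Sigma_q$ by $(-1)^d=-1$. Choose $q_0$ with positive determinant and $q'$ with negative determinant. Proposition~\ref{prop:global} with zero noise shows that $h$ defines a geodesically complete metric on $\cQ$. By the Hopf--Rinow theorem, some $p_0$ leads from $q_0$ to $q'$ in time $T$. For all initial data near $(q_0,p_0)$, the support theorem recalled in Appendix~\ref{app:hit} gives $\PP(\det\Sigma_q(q_T)<0)>0$. Thus $\rho>0$ on a non-empty open set of targets with negative determinant. Every path to such a target meets $\cZ$.
\end{proof}

The first lemma used above rests on a tangent space computation of the kind known from Terracini's lemma on secant varieties.

\begin{lemma}\label{lem:nohyp}
If the centres are not collinear and $M\ge N+1$, then $\cZ$ contains no hypersurface.
\end{lemma}

\begin{proof}
Suppose that $H\subset\cZ$ is a hypersurface. For $I\subset\{1,\dots,N\}$, consider the points of $H$ at which $(\mathbf k(q_i))_{i\in I}$ is a minimal dependent family. These finitely many locally closed sets cover $H$, so one of them has interior, and we replace $H$ by that interior. Then $|I|\ge2$, and on $H$ we have
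\[
\sum_{i\in I}c_i(q)\,\mathbf k(q_i)=0
\]
with smooth coefficients $c_i$ that vanish nowhere. The span $E_q$ of these vectors has dimension $|I|-1$. Differentiating the relation along $H$ shows that the linear map
\[
\R^n\to\R^M/E_q\,,\qquad \xi\mapsto\sum_{i\in I}c_i(q)\,D\mathbf k(q_i)\xi_i
\]
vanishes on the hyperplane $T_qH$. It therefore has rank at most one, and
\begin{equation}
\dim\operatorname{span}\{\mathbf k(q_i),\ \partial_\alpha\mathbf k(q_i):i\in I,\ \alpha\le d\}\le|I|\qquad\text{on }H\,.
\label{terracini}
\end{equation}

Take a normal vector to $H$ at some point, and choose $j\in I$ such that this vector is not supported on the landmarks in $I\setminus\{j\}$. The projection of $H$ onto these $|I|-1$ landmarks is a submersion at that point. They can thus be chosen freely in a product of open sets. For the first of them, say $x$, the span of $\mathbf k(x)$ and the $\partial_\alpha\mathbf k(x)$ is the image under $\operatorname{diag}\mathbf k(x)$ of the span of $(1,\dots,1)$ and the vectors $(\delta_1^\alpha,\dots,\delta_M^\alpha)$. Its dimension is at least three, because the centres are not collinear. By \eqref{span}, each of the other $|I|-2$ landmarks can be chosen to add one dimension, unless dimension $M$ has been reached. The span in \eqref{terracini} then has dimension at least $\min(M,|I|+1)=|I|+1$, a contradiction.
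\end{proof}

Bracket generation on landmark manifolds is known for generic fields and for several specially constructed families \cite{AS19,AS20,GV24}. We need it for every array. The proof uses a classical identity for vector fields on a line, see \cite{Raz94}.

\begin{lemma}\label{lem:bracket}
An array with at least three centres is bracket generating on $\cQ$, for every $N$.
\end{lemma}

\begin{proof}
By scaling, let $r=1$. Fix $q\in\cQ$ and a unit vector $\mathbf e$ such that the numbers $\mathbf e\cdot q_i$ are distinct, and so are $\mathbf e\cdot\delta_1,\mathbf e\cdot\delta_2,\mathbf e\cdot\delta_3$. A prime denotes the derivative along $\mathbf e$. Let $\mathfrak f$ be the space of functions $f$ for which $f\mathbf e$ lies in the Lie algebra of the noise. Since such vectors $\mathbf e$ span $\R^d$, it suffices to show that $\mathfrak f$ interpolates arbitrary values at $q_1,\dots,q_N$.

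The space $\mathfrak f$ contains $k_1,k_2,k_3$ and is closed under $\mathrm{ad}_fu=fu'-f'u$. It contains $k_1k_2$, since $\mathrm{ad}_{k_1}k_2=\mathbf e\cdot(\delta_2-\delta_1)\,k_1k_2$. Let $\mathfrak a$ be the unital algebra of smooth functions $w$ with $w\mathfrak f\subset\mathfrak f$. The identity $\mathrm{ad}_f(wu)=fw'u+w\,\mathrm{ad}_fu$ shows that $fw'\in\mathfrak a$ whenever $f\in\mathfrak f$ and $w\in\mathfrak a$. Moreover,
\[
\sum_{\pi\in S_3}\operatorname{sgn}(\pi)\,\mathrm{ad}_{f_{\pi(1)}}\mathrm{ad}_{f_{\pi(2)}}\mathrm{ad}_{f_{\pi(3)}}u=-2\operatorname{Wr}(f_1,f_2,f_3)\,u\,,
\]
where $\operatorname{Wr}$ is the Wronskian. To see this, note that each term on the left contains three derivatives in total, and that alternation leaves only the terms in which the $f_i$ carry $0$, $1$ and $2$ of them. The constant is found by taking $(f_1,f_2,f_3)=(1,s,s^2)$ and $u=1$, where $s=\mathbf e\cdot x$.

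The Wronskian of $k_1,k_2,k_3$ equals $w=k_1k_2k_3$ times the non-zero Vandermonde determinant of $\mathbf e\cdot\delta_1,\mathbf e\cdot\delta_2,\mathbf e\cdot\delta_3$. Hence $w\in\mathfrak a$. We have $w'=wz$ with $z(x)=\mathbf e\cdot(\delta_1+\delta_2+\delta_3-3x)$, so $\mathfrak a$ contains
\[
w\,,\qquad wzk_1\,,\qquad wzk_2\,,\qquad wzk_1k_2\,.
\]
The values of these four functions at a point determine $z$ there: either $zk_1=0$ and $z=0$, or $z=(zk_1)(zk_2)/(zk_1k_2)$. Since $z$ separates the $q_i$, so does $\mathfrak a$. A unital algebra that separates finitely many points interpolates arbitrary values at them. The same is then true of $k_1\mathfrak a\subset\mathfrak f$.
\end{proof}

\begin{remark}[Regular grids]
Consider a grid of $m^d$ centres with $m,d\ge2$. On a line parallel to a grid axis, $\mathbf k$ takes values in a space of dimension $m$. So $\cZ$ is non-empty as soon as $N>m$. Surjectivity at all configurations of distinct landmarks would thus limit the grid to $m$ landmarks, whereas Theorem~\ref{thm:gauss} allows $m^d-1$.
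\end{remark}

\section{Discussion and Outlook}\label{sec:disc}

We have shown that, under Assumption~\ref{ass}, the validity of the pseudo-inverse sampler depends only on whether the bridge meets the rank-drop set. Unbounded momenta, near collisions and the decay of the noise at infinity cause no bias. For non-collinear Gaussian arrays with $d,N\ge2$, it is necessary and sufficient to use one more centre than there are landmarks.

Several questions remain open. The threshold concerns the guiding term \eqref{guided}. It does not rule out other samplers with fewer fields, and we have not treated the variant in \cite{AHS19} that inverts the differential of the predictor. We prove integrability of the weights, but no higher moments, so exactness gives no bound on the number of samples needed. Finally, Assumption~\ref{ass} excludes kernels of finite smoothness and B-spline noise fields.

\appendix

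\section{The Terminal Limit}\label{app:bridge}

We prove Theorem~\ref{thm:bridge}. The change of measure before time $T$ and the truncation used for uniform integrability follow \cite{DH06,Mar11}. Their Gaussian bounds are replaced by three lemmas, which are stated and proved after the main argument.

We write $y=q-v$, and $\cF_t$ for the filtration of $X$. Fix $\Lambda$ with $a\le\Lambda\,\mathrm{Id}$ on $\R^n$. For $v\in\cR$, let $\Gamma^v_\epsilon$ be the density of the normal law with mean $v$ and covariance $\epsilon a(v)$, and put
\[
\gamma_\epsilon(y)=\epsilon^{-n/2}e^{-|y|^2/(4\Lambda\epsilon)}\,,\qquad
\nu_t(B)=\E[\gamma_{T-t}(q_t-v)1_B]\quad\text{for }t<T\,.
\]
We extend $\psi_t$ by zero outside $\cR$. Since $A\ge\Lambda^{-1}\mathrm{Id}$, we have $\psi_t(q)\le c\gamma_{T-t}(q-v)$.

\begin{proof}[Proof of Theorem~\ref{thm:bridge}]
Part (i) is contained in Lemma~\ref{lem:mu}. We prove (ii) in the first four steps and (iii) in the fifth.

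\emph{Step 1: convergence on $\cS$.} Along the guided process, for $t<\zeta_j$,
\begin{equation}
\frac{y_t}{T-t}=\frac{y_0}{T}+\int_0^t\frac{\beta\,ds+\Sigma_q\,dW}{T-s}\,.
\label{ysol}
\end{equation}
By the BDG inequality, $\E[|y_t|^4;t<\zeta_j]\le c_j(T-t)^2$. Before $\zeta_j$, equations \eqref{guided} and \eqref{logphi} show that the drifts and the diffusion coefficients of $\hat X$ and $\log\varphi$ are bounded, respectively, by
\[
c_j\Big(1+\frac{|y|}{T-t}+\frac{|y|^3}{(T-t)^2}\Big)\qquad\text{and}\qquad c_j\Big(1+\frac{|y|^2}{T-t}\Big)\,.
\]
The integrals over $[0,\zeta_j)$ of the first expression and of the square of the second have finite expectation. So $\hat X_t$ and $\log\varphi_t$ have finite limits on $\{\zeta_j=T\}$, and the limit of $y_t$ is zero.

\emph{Step 2: change of measure.} Let $\tau_j$ be the exit time of $X$ from $U_j$. By Proposition~\ref{prop:global}, $\tau_j\uparrow\tau$. For $t<T$, the function $g$ is bounded on $[0,t]\times U_j$. By Girsanov's theorem and uniqueness for \eqref{model}, the law of $\hat X$ stopped at $t\wedge\zeta_j$ has the density
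\[
D_{j,t}=\exp\Big(\int_0^{t\wedge\tau_j}g(s,X_s)\cdot dW-\frac12\int_0^{t\wedge\tau_j}|g(s,X_s)|^2ds\Big)
\]
with respect to the law of $X$ stopped at $t\wedge\tau_j$. This density is a functional of the path, because $g$ lies in the range of $\Sigma_q^T$ and $\Sigma_q\,dW=dq-b_q\,dt$. Along $\hat X$, its reciprocal is the exponential in \eqref{phi}. Letting $j\to\infty$, we obtain, for every functional $G\ge0$ of the path up to time $t$,
\begin{equation}
\psi_0(q_0)\,\E[G(\hat X)\varphi_t]=\E[G(X)\psi_t(q_t);\tau>t]\,.
\label{girsanov}
\end{equation}
In particular, $\varphi_t$ is integrable.

\emph{Step 3: convergence in $L^1$.} Given $\epsilon>0$, take $s$ and the events $\Omega_t$ from Lemma~\ref{lem:end}. Let $\hat\Omega_t$ be the event that $\zeta>t$ and the path of $\hat X$ belongs to $\Omega_t$. By \eqref{girsanov},
\[
\limsup_{t\uparrow T}\E[\varphi_t;\hat\Omega_t^c]\le c\epsilon\,.
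\]
The events $\hat\Omega_t$ decrease to an event $\hat\Omega\subset\cS$, and $\varphi_t\le e\,\varphi_s$ on $\hat\Omega_t$. By dominated convergence, $\varphi_t1_{\hat\Omega_t}\to\varphi_T1_{\hat\Omega}$ in $L^1$. Fatou's lemma gives $\E[\varphi_T;\hat\Omega^c]\le c\epsilon$. Hence $\limsup_{t\uparrow T}\E|\varphi_t-\varphi_T|\le2c\epsilon$, where $c$ does not depend on $\epsilon$.

\emph{Step 4: identification of the limit.} Let $0\le G\le1$ depend on the path up to some time before $T$, and choose $s$ in Lemma~\ref{lem:end} beyond that time. The functions $\psi_t$ are an approximate identity at $v$, and they tend to zero uniformly away from $v$. The joint continuity in Lemma~\ref{lem:density} therefore gives
\[
\lim_{t\uparrow T}\E[G\psi_t(q_t);\tau>s]=\int_{\{\tau>s\}}G\,d\mu_v\,.
\]
On $\Omega_t$, the events $\{\tau>s\}$ and $\{\tau>t\}$ coincide. By \eqref{girsanov} and Step 3, the last integral is thus within $c\epsilon$ of $\psi_0(q_0)\E[G(\hat X)\varphi_T]$. We let $\epsilon\to0$ and $s\to T$, noting that $\mu_v(\tau=T)=0$ because $v\notin\cZ$. This gives \eqref{main} for $f=G$, and a monotone class argument gives it for all $f$.

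\emph{Step 5: the singular part.} We first show that, almost surely on $\{\tau<T\}$,
\begin{equation}
\int_0^\tau\tr A(q_s)\,ds=\infty\,.
\label{energy}
\end{equation}
Since $\|A^{1/2}\Sigma_q\|=1$, every first derivative of $a$ satisfies $\|A^{1/2}(\partial a)A^{1/2}\|\le c\|A\|^{1/2}$. It follows that $\log\det a$ has gradient bounded by $c(\tr A)^{1/2}$ and Hessian bounded by $c\tr A$. Also, $b_q$ is bounded along each path. If the integral in \eqref{energy} were finite, It\^o's formula would give a finite limit for $\log\det a(q_t)$ as $t\uparrow\tau$. This contradicts $q_\tau\in\cZ$.

The function $g$ is affine in $v$, with linear part $\Sigma_q^\dagger v/(T-s)$. For a fixed path, the set of $v\in\R^n$ with $\int_0^\tau|g|^2ds<\infty$ is therefore empty or an affine subspace, which is proper by \eqref{energy}. By Fubini's theorem, for almost every $v$ we have $\int_0^\tau|g|^2ds=\infty$ almost surely on $\{\tau<T\}$.

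Fix such a $v$ and $t<T$. The strong law for local martingales gives $D_{j,t}\to0$ as $j\to\infty$, almost surely on $\{\tau\le t\}$. By (i), the same holds under $\mu_v$. On the other hand, $\PP(D_{j,t}(\hat X)\le\epsilon)\le\epsilon$ for all $j$ and $\epsilon$, so $D_{j,t}(\hat X)\to0$ has probability zero. This event involves only the path before $\zeta$. Taking a sequence $t\uparrow T$ proves (iii).
\end{proof}

The next lemma is a parametrix estimate with the coefficient frozen at the target. Related regularity results for Fokker--Planck equations with unbounded drift are proved in \cite{BKR01}. Here we need the explicit dependence on $G$ and $t-s$.

\begin{lemma}\label{lem:density}
Let $0\le s<T$, and let $G\ge0$ be $\cF_s$-measurable and square integrable. For $t>s$, the measure $\E[G;q_t\in\cdot\,]$ has on $\cR$ the density
\[
\rho^G(t,v)=\lim_{\epsilon\to0}\E[G\,\Gamma^v_\epsilon(q_t)]\,,
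\]
which is continuous on $(s,T]\times\cR$. For each compact $C\subset\cR$ there is a constant $c$, independent of $s$ and $G$, such that for $s<t\le T$, $v\in C$ and $0<\epsilon\le2T$,
\[
\E[G\,\gamma_\epsilon(q_t-v)]\le c\,(t-s)^{-n/2}\|G\|_{L^2}\,.
\]
\end{lemma}

\begin{proof}
Let $(\mathrm S_\alpha)$ be the statement that the last bound holds for every compact $C$ with an extra factor $\epsilon^{-\alpha}$ on the right. It is trivial for $\alpha=n/2$. We show that $(\mathrm S_\alpha)$ implies $(\mathrm S_{\alpha'})$ with $\alpha'=\max(\alpha-\frac15,0)$.

Let $s'=(s+t)/2$ and $\epsilon\le T$, and write $\eta=t-r+\epsilon$. It\^o's formula for $r\mapsto\Gamma^v_\eta(q_r)$ gives
\begin{align}
\begin{split}
\E[G\,\Gamma^v_\epsilon(q_t)]={}&\E[G\,\Gamma^v_{t-s'+\epsilon}(q_{s'})]\\
&+\int_{s'}^t\E\Big[G\Big(b_q\cdot\nabla+\tfrac12\big(a(q_r)-a(v)\big):\nabla^2\Big)\Gamma^v_\eta(q_r)\Big]dr\,.
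\end{split}
\label{duhamel}
\end{align}
Put $\kappa=(t-s)^{-n/2}\|G\|_{L^2}$ and $B=1+\sup_{r\le T}|b_q(X_r)|$. The variable $B$ has all moments by Proposition~\ref{prop:global}. The first term on the right of \eqref{duhamel} is at most $c\kappa$. Since $a$ is Lipschitz, the absolute value of the integrand is at most
\begin{align*}
c\eta^{-1/2}\,\E[GB\gamma_\eta(y_r)]
&\le c\eta^{-1/2}\,\E[G\gamma_\eta(y_r)]^{1-\frac1{2n}}\big(\eta^{-n/2}\E[GB^{2n}]\big)^{\frac1{2n}}\\
&\le c\kappa\,\eta^{-\alpha-3/4}\,,
\end{align*}
by H\"older's inequality and $(\mathrm S_\alpha)$. Integration gives $\E[G\Gamma^v_\epsilon(q_t)]\le c\kappa\epsilon^{-\alpha'}$, uniformly on compact subsets of $\cR$.

To return from $\Gamma$ to $\gamma$, let $C'\subset\cR$ be a compact neighbourhood of $C$. For $v\in C$ and all small $\epsilon$,
\[
\gamma_\epsilon(q-v)\le c+c\int_{C'}\gamma_{2\epsilon}(w-v)\,\Gamma^w_\epsilon(q)\,dw\,.
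\]
For $q$ close to $v$, this follows by integrating over $|w-q|\le\sqrt\epsilon$. For the other $q$, and also for $\epsilon$ bounded away from zero, the left side is bounded. This proves $(\mathrm S_{\alpha'})$, and finitely many steps give $(\mathrm S_0)$.

With $\alpha=0$, the part of the integral in \eqref{duhamel} over $r\ge t-\delta$ is at most $c\kappa\delta^{1/4}$, uniformly in $\epsilon$. The other terms converge as $\epsilon\to0$, locally uniformly in $(t,v)$. So the continuous functions $\E[G\Gamma^v_\epsilon(q_t)]$ converge locally uniformly. Their limit is the density, because $\int\chi(v)\Gamma^v_\epsilon(q)\,dv\to\chi(q)$ boundedly for every $\chi\in C_c(\cR)$.
\end{proof}

Let $\Delta_k=2^{-k}T$, $t_k=T-\Delta_k$ and $I_k=[t_k,t_{k+1}]$. Given a compact set $C\subset\cR$, take $\chi\in C_c^\infty(\cR)$ equal to one near $C$, and put $Y=(q,\chi(q)p)$. Let $B_k$ be the event that the oscillation of $Y$ on $I_k$ exceeds $\Delta_k^{2/5}$.

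\begin{lemma}\label{lem:mu}
Theorem~\ref{thm:bridge}(i) holds, with $\int G\,d\mu_v=\rho^G(T,v)$ for bounded $G$ as in Lemma~\ref{lem:density}. For $s,t<T$, $B\in\cF_s$ and $v\in C$,
\begin{equation}
\mu_v(B)+\nu_t(B)\le c\,(T-s)^{-n/2}\,\PP(B)^{1/2}\,.
\label{rare}
\end{equation}
Moreover, $\mu_v(B_k)+\nu_t(B_k)\le c\Delta_k$, uniformly in $v\in C$ and $t<T$.
\end{lemma}

\begin{proof}
Define $\mu_v(B)=\rho^{1_B}(T,v)$ for $B\in\cF_s$. Then \eqref{rare} follows from Lemma~\ref{lem:density}, except that for $\nu_t$ with $t<(s+T)/2$ we use $\gamma_{T-t}\le(T-t)^{-n/2}$. In particular, $\mu_v$ is countably additive and absolutely continuous on each $\cF_s$. These measures are consistent, so they define a measure on $C([0,T),\cE)$. By construction, $\mu_v(d\omega)\,dv$ is the joint law of the path on $[0,T)$ and of $q_T$, restricted to $q_T\in\cR$.

By Proposition~\ref{prop:global}, the It\^o coefficients of $Y$ are bounded by $c(1+h)$. The BDG and Markov inequalities show that $\PP(B_k)$ decays faster than every power of $\Delta_k$. Since $B_k\in\cF_{t_{k+1}}$, the last assertion of the lemma follows from \eqref{rare}. Thus, outside a set of $\mu_v$-measure at most $c\Delta_k$, the oscillation of $Y$ on $[t_k,T)$ is at most $c\Delta_k^{2/5}$. In particular, $Y$ has a limit at $T$ almost everywhere.

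The function $v\mapsto\int(1\wedge|q_{T-}-v|)\,d\mu_v$ vanishes almost everywhere. It is continuous, being the locally uniform limit of the same integrals with $q_{t_k}$ in place of $q_{T-}$. Hence $q_{T-}=v$ under every $\mu_v$. It follows that $X=Y$ near time $T$, so $\mu_v$ is a measure on $C([0,T],\cE)$. For bounded Lipschitz $f$, the oscillation bound shows that $\int f\,d\mu_v$ is the locally uniform limit of the continuous functions $\int f(X_{\cdot\wedge t_k})\,d\mu_v$. This proves weak continuity. Uniqueness follows because disintegrations agree almost everywhere.
\end{proof}

Finally, we regard $L=\log\varphi$ as a functional of the path and evaluate it along $X$. This amounts to replacing $dW$ by $dW-g\,dt$ in \eqref{logphi}. On time intervals where $q\in\cR$, we obtain
\begin{align}
\begin{split}
dL={}&-\frac{y^TA\beta}{T-t}\,dt-\frac{y^T(dA)y+\sum_{i,j}d[A_{ij},y_iy_j]}{2(T-t)}\\
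&+\Sigma_q^\dagger(b_q-\beta)\cdot dW+\frac12|\Sigma_q^\dagger(b_q-\beta)|^2dt\,.
\end{split}
\label{dL}
\end{align}

\begin{lemma}\label{lem:end}
Let $O\subset\cR$ be a closed ball centred at $v$, and let $\epsilon>0$. There are $\ell<\infty$ and times $s<T$ arbitrarily close to $T$ such that the events
\[
\Omega_t=\{q_r\in O,\ |p_r|\le\ell\text{ and }|L_r-L_s|\le1\text{ for all }r\in[s,t]\}
\]
satisfy $\limsup_{t\uparrow T}\nu_t(\Omega_t^c)\le\epsilon$.
\end{lemma}

\begin{proof}
Take $C=O$ in the definition of $Y$. By Lemma~\ref{lem:mu}, choose $k_0$ such that $\sum_{k\ge k_0}\nu_t(B_k)\le\epsilon/3$ for all $t$, and $\sum_{k\ge k_0}\Delta_k^{2/5}\le1$. By \eqref{rare}, choose $\ell$ such that $\nu_t(|Y_{t_{k_0}}|>\ell-1)\le\epsilon/3$ for all $t$. Define
\[
\tilde L_t=\int_0^t1\{q_r\in O,\ |p_r|\le\ell,\ |y_r|\le7(T-r)^{2/5}\}\,dL_r\,.
\]
By \eqref{dL}, the drift of $\tilde L$ is bounded by $c(T-r)^{-3/5}$ and its diffusion coefficient by $c(T-r)^{-1/5}$. Its oscillation on $I_k$ is thus $O(\Delta_k^{3/10})$ in every $L^j$. Let $B_k'$ be the event that this oscillation exceeds $\Delta_k^{1/4}$. Then $\PP(B_k')$ decays faster than every power of $\Delta_k$. By \eqref{rare}, every sufficiently large $k_1\ge k_0$ satisfies
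\[
\sup_{t<T}\sum_{k\ge k_1}\nu_t(B_k')\le\frac\epsilon3\,,\qquad \sum_{k\ge k_1}\Delta_k^{1/4}\le1\,,\qquad 7\Delta_{k_1}^{2/5}\le\text{radius of }O\,.
\]
Put $s=t_{k_1}$. From the definition of $\gamma$, we also have $\nu_t(|y_t|>(T-t)^{2/5})\to0$.

Suppose that none of these exceptional events occurs. For $r\in I_k\cap[s,t]$ we have $\Delta_k\le2(T-r)$, and so
\[
|y_r|\le(T-t)^{2/5}+\sum_{j\ge k}\Delta_j^{2/5}\le7(T-r)^{2/5}\,.
\]
Hence $q_r\in O$ and $|p_r|\le|Y_r|\le\ell$ on $[s,t]$. There $L$ and $\tilde L$ have the same increments, so $|L_r-L_s|\le1$. Thus $\Omega_t$ occurs.
\end{proof}

\section{Hitting the Rank-Drop Set}\label{app:hit}

We prove Theorem~\ref{thm:thin}, using two classical results. By the Chow--Rashevskii theorem, if the noise is bracket generating on a connected open set, any two of its points are joined within it by a solution of $\dot q=\Sigma_q(q)w_t$ with piecewise constant control $w$. By the support theorem \cite{SV72}, the process $X$ stays in any given uniform neighbourhood of a solution of
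\begin{equation}
\dot x=V_0(x)+\sum_lw^l_tV_l(x)\,,\qquad x(0)=x_0\,,
\label{control}
\end{equation}
on a compact time interval with positive probability. It applies after cutting off the coefficients outside a neighbourhood of that solution.

\begin{proof}[Proof of Theorem~\ref{thm:thin}]
(i) By the absolute continuity in Theorem~\ref{thm:bridge}(i), it suffices to show that $\PP(\tau\le T)=0$. The set $\cZ$ is covered by countably many pieces of the form $\{F=0\}$, where $F$ is a function of $q$ with values in $\R^2$ and is a submersion on the piece. Each path stays in a compact subset of $\cE$. By countable localisation, we may therefore fix one $F$, extended smoothly to $\R^{2n}$, and cut off $V_0,\dots,V_J$ outside a large compact set. We then consider only the hits that occur before the path leaves the interior of this set.

For the first assertion, we take $x_0$ to be standard Gaussian in $\R^{2n}$ and independent of $W$. For the second, we keep $x_0$ fixed. A \emph{direction} is a pair $(\xi,\eta)$, where $\eta:[0,T]\to\R^J$ is a polynomial with rational coefficients and $\eta(0)=0$, and where $\xi\in\mathbb Q^{2n}$ in the first case and $\xi=0$ in the second. If $\Phi_t$ is the Jacobian of the flow, the derivative of $X_t$ under a shift of $(x_0,W)$ in this direction is
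\[
\Phi_t\Big(\xi+\sum_l\int_0^t\Phi_r^{-1}V_l(X_r)\,\dot\eta^l_r\,dr\Big)\,.
\]
By Lemma~\ref{lem:polar}, it suffices to show that, almost surely, the position parts of these vectors span $\R^n$ at every time $t>0$ with $q_t\in\cZ$. In the first case this is clear, since $\Phi_t$ is invertible.

In the second case we use the classical bracket argument of Malliavin calculus \cite{Bis81}, for all times simultaneously. Write $Y^V_r=\Phi_r^{-1}V(X_r)$. The derivatives span $\Phi_t\mathcal N_t$, where
\[
\mathcal N_t=\operatorname{span}\{Y_r^{V_l}:r\le t,\ 1\le l\le J\}\,.
\]
It\^o's formula gives the covariation $[Y^V,W^l]_r=\int_0^rY_s^{[V_l,V]}ds$. Along a suitable sequence of partitions, it is almost surely the uniform limit of the sums of products of increments, for all iterated brackets $V$ at once. On this event, fix $t>0$ and suppose that $Y^V_r\in\mathcal N_t$ for all $r\le t$. The sums up to time $r\le t$ then lie in $\mathcal N_t$, and so do their limit and its derivative $Y^{[V_l,V]}_r$. By induction, $\Phi_t\mathcal N_t$ contains $V(X_t)$ for every iterated bracket $V$ of $V_1,\dots,V_J$. The position parts of these brackets are the corresponding brackets of the $\sigma_l$ evaluated at the landmarks, and they span $\R^n$ on $\cZ$.

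(ii) Write $\rho_\epsilon(x;v)$ for the density at $v$ of the positions at time $\epsilon$, started from $x$. We first claim that, for each $x_1=(v,p_1)$ with $v\in\cR$, we have $\rho_\epsilon(x;v)>0$ whenever $\epsilon$ and $|x-x_1|$ are small enough. Run the guided process from $x$ with horizon $\epsilon$ and $\beta=0$, and stop it when it leaves a fixed closed ball about $x_1$ in $\cR\times\R^n$. By \eqref{ysol}, the expectation of $|y_t|/(\epsilon-t)$ before stopping is at most $|y_0|/\epsilon+c(\epsilon-t)^{-1/2}$. The stopped process therefore satisfies
\[
\E\sup_{t<\epsilon}|\hat X_t-x|\le c\,(|x-x_1|+\sqrt\epsilon)\,.
\]
So it survives with positive probability, and \eqref{main} proves the claim.

Now let $O\setminus\cZ=O_1\cup O_2$, where $O$ is open and connected and $O_1,O_2$ are disjoint, open and non-empty. Let $\bar x=(\bar q,\bar p)$ solve \eqref{control} with $w=0$. It exists for all time by Proposition~\ref{prop:global} with zero noise. By the Chow--Rashevskii theorem, there is a control on $[0,1]$ which steers $\dot q=\Sigma_qw$ from $\bar q_T$ to a point of $O_1$, then within $O$ to a point of $O_2$, and then to $v$. Every continuous curve sufficiently close to this route meets $\cZ$. The solution of $\dot x=\sum_lw^lV_l(x)$ from $\bar x_T$ exists on $[0,1]$, because the equation is linear in $p$, and it ends at some point $x_1=(v,p_1)$.

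In \eqref{control}, use the zero control until time $T-2\epsilon$, followed by the above control accelerated to fit into $[T-2\epsilon,T-\epsilon]$. After rescaling this interval to $[0,1]$, the drift becomes $\epsilon V_0$. So the solution converges uniformly to the route ending at $x_1$ as $\epsilon\to0$. For small $\epsilon$, the support theorem and the claim give an event $B\in\cF_{T-\epsilon}$ of positive probability on which $\tau\le T-\epsilon$ and $\rho_\epsilon(X_{T-\epsilon};v)>0$. By Lemma~\ref{lem:density}, the Markov property and Fatou's lemma,
\[
\mu_v(\tau<T)\ge\mu_v(B)=\lim_{\delta\to0}\E[1_B\,\Gamma^v_\delta(q_T)]\ge\E[1_B\,\rho_\epsilon(X_{T-\epsilon};v)]>0\,.
\]
The same argument with any route from $\bar q_T$ to $v$ gives $\rho(v)>0$, whether or not $\cZ$ is separating.

(iii) The set $\cZ$ is a proper analytic subset of the connected manifold $\cQ$, so it is nowhere dense. If it contains no hypersurface, it is thin by \L ojasiewicz's theorem, and (i) applies. Otherwise it disconnects a small neighbourhood of a point of such a hypersurface, and (ii) applies.
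\end{proof}

\begin{lemma}\label{lem:polar}
Let $V_0,\dots,V_J$ be smooth and compactly supported, let $F:\R^{2n}\to\R^2$ be smooth, and let $x_0$ and the directions be as in the proof of (i). Almost surely, there is no $t\in(0,T]$ at which $F(X_t)=0$ and the derivatives of $F(X_t)$ in these directions span $\R^2$.
\end{lemma}

\begin{proof}
Let $S=DF\,\Sigma$, a $2\times J$ matrix. We distinguish two cases according to the rank of $S(X_t)$.

\emph{Rank two.} Here the usual Lyapunov argument applies \cite{Fri74,Ram88}. Take a closed ball on which $S$ has rank two, and put $\tilde F=(SS^T)^{-1/2}F$ and $R=|\tilde F|$. In this ball, $\tilde F(X)$ has bounded drift and covariance $\mathrm{Id}+O(R)$. Applied to $-\log R-\sqrt R$, the generator gives $-\frac18R^{-3/2}+O(R^{-1})$, which is bounded above. The function itself is bounded below on the ball and tends to $+\infty$ as $R\to0$. So, from a point with $R>0$, the process cannot reach $R=0$ before leaving the ball.

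Suppose that $F(X_t)=0$ with $t>0$ and $\rank S(X_t)=2$. Just before $t$, the path lies in a ball of this kind with rational centre and radius. It has $F\neq0$ at some rational times there, since the quadratic variation of $F(X)$ is strictly increasing. By the Markov property, this event has probability zero.

\emph{Rank at most one.} Fix two directions, and shift $(x_0,W)$ by their linear combination with coefficients $\theta\in\R^2$. We use the following facts on rough differential equations with smooth bounded coefficients, driven by Brownian motion as a $\frac25$-H\"older rough path \cite[Chapters 10, 11 and 17]{FV10}. Almost surely, the shifted equations have solutions $X_t(\theta)$ for all $\theta$ at once. These are smooth in $\theta$, with derivatives continuous in $(t,\theta)$, and for each $\theta$ they agree almost surely with the Stratonovich solutions. Uniformly for bounded $\theta$, they satisfy
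\[
X_{t'}(\theta)-X_t(\theta)=\Sigma(X_t(\theta))(W_{t'}-W_t)+O(|t'-t|^{4/5})\,.
\]

Put $H(t,\theta)=F(X_t(\theta))$. Let $\Theta_j$ be the compact set of pairs $(t,\theta)$ with $t\le T$ and $|\theta|\le j$ such that
\[
H(t,\theta)=0\,,\qquad \rank S(X_t(\theta))\le1\,,\qquad \|\partial_\theta H(t,\theta)^{-1}\|\le j\,.
\]
We claim that the projection of $\Theta_j$ to the $\theta$-plane has zero area. In proving this, the constants may depend on $j$ and on the path. If $(t,\theta)$ and $(t',\theta')$ belong to $\Theta_j$ and $|t'-t|\le\delta$, Taylor's formula gives
\[
0=\partial_\theta H(t,\theta)(\theta'-\theta)+S(X_t(\theta))(W_{t'}-W_t)+O\big(|\theta'-\theta|^2+\delta^{4/5}\big)\,.
\]
Divide the disc $|\theta|\le j$ into finitely many cells, independent of $\delta$, which are so small that the quadratic term can be absorbed by the first term. If $\theta$ and $\theta'$ lie in the same cell, we get $|\theta'-\theta|\le c\delta^{2/5}$. Inserting this bound and using $\rank S\le1$, we find that $\theta'$ lies within $c\delta^{4/5}$ of a line that depends only on $(t,\theta)$.

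The part of $\Theta_j$ over one cell and one time interval of length $\delta$ thus projects into a rectangle of area $c\delta^{6/5}$. There are $O(1/\delta)$ such parts, so the projection has area at most $c\delta^{1/5}$. Letting $\delta\to0$ proves the claim.

By Fubini's theorem, some fixed $\theta$ almost surely avoids the projections of all the $\Theta_j$. By the Cameron--Martin theorem, the shift by $\theta$ preserves the null sets of $(x_0,W)$. Hence $\theta=0$ almost surely avoids these projections as well. There are only countably many pairs of directions, which completes the proof.
\end{proof}

\end{document}
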